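# SHARP REGULARITY OF MULTIPLIER FUNCTIONS FOR EXACT PENALTY AT NONDEGENERATE SADDLE POINTS OF A CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a problem in a Hilbert space with objective $f$, one constraint $g$ and optimal value zero, exact penalty amounts to the inequality $f+\mu g\ge0$ with a bounded function $\mu$. Zaslavski obtained it for problems whose solutions may be saddle points of $g$. We determine how regular $\mu$ can be when $g$ is smooth near the solutions, these saddles are nondegenerate and a compactness condition holds. For an objective of Hölder class $2+\alpha$, $0<\alpha\le2$, the function $\mu$ can be chosen Hölder continuous with exponent $\alpha/2$, and in infinite dimensions this is optimal. In finite dimensions at least three, the optimal exponent is $2\alpha/3$ for $\alpha\le1$ and $2/3$ for $1\le\alpha\le4/3$. From dimension four on, there are polynomial problems for which $\mu$ can be Lipschitz but not differentiable. At a degenerate saddle, $\mu$ may have to be discontinuous.

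*Mathematics Subject Classification:* 49M30, 90C26, 90C30.

*Keywords:* Exact penalty, Hilbert space, multiplier function, saddle point, S-lemma.

## 1. Introduction and the main results

Exact penalization, which goes back to Eremin [3] and Zangwill [14], replaces a constrained problem by an unconstrained one with the same solutions. The usual sufficient conditions exclude critical points of the constraint. Zaslavski [15], [16] proved that saddle points may be allowed if the objective has a Lipschitz gradient; for another approach to degenerate constraints see [1]. His penalty term $\lambda|g|$ is the product of $g$ and the discontinuous factor $\lambda\operatorname{sign}g$. We ask how far this factor can be improved, and answer with counterexamples and matching existence theorems.

Let $X$ be a real Hilbert space. If $s=k+\gamma$ with $k$ an integer and $0<\gamma\le1$, then $\mathcal H^s$ denotes the class $C^{k,\gamma}$. Thus $\mathcal H^2=C^{1,1}$ and $\mathcal H^4=C^{3,1}$.

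As in [16], $g:X\to\mathbb R$ is continuous, and an *objective* is a function $f:X\to\mathbb R\cup\{\infty\}$ that is lower semicontinuous, is bounded below and tends to $\infty$ as $\|x\|\to\infty$. We study the problems

$$f(x)\to\min,\qquad g(x)=0,\tag{$P_e$}$$

$$f(x)\to\min,\qquad g(x)\le0.\tag{$P_i$}$$

The feasible set is denoted by $A$. We assume that $\inf(f;A)$ is finite and normalize it to be zero. Put $S=\{x: f(x)=g(x)=0\}$.

A *multiplier function* is a function $\mu:X\to\mathbb R$, nonnegative in the case of $(P_i)$, such that

$$f(x)+\mu(x)g(x)\ge0\quad\text{for all }x\in X.\tag{1.1}$$

A bounded multiplier function exists if and only if $f+\Lambda|g|$, respectively $f+\Lambda\max\{g,0\}$, is nonnegative for some $\Lambda$. The penalty is then exact for all larger coefficients.

By [16], a bounded multiplier function exists if $f\in C^{1,1}$ and $g\in C^2$ near $S$, the Hessian of $g$ is indefinite at its critical points in $S$, and a compactness assumption (A1) holds. Assumption (A1) requires the bounded closed subsets of $g^{-1}([-\delta,\delta])$ to be compact for some $\delta>0$. This set contains a ball, so (A1) forces $\dim X<\infty$. We use instead the first of the following assumptions, which is automatic in finite dimensions and can also hold in infinite dimensions.

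**(B1)** The function $g$ is uniformly continuous on bounded sets, and every sequence with $f(x_k)\le0$ and $g(x_k)\to0$ has a convergent subsequence.

**(B2)** Near each $x\in S$ the function $g$ is $C^\infty$, and either $g'(x)\ne0$ or $g''(x)$ is invertible and indefinite.

At regular points, multiplier functions are familiar from Fletcher's penalty [7], [2]. At critical points, the closest results that we know are algebraic. For quadratic forms $f,g$ with $g$ indefinite, the S-lemma gives a constant multiplier [11], [13]. In higher degrees, polynomial multipliers need not exist [8]. Fernando [5] classified the analytic germs in $\mathbb R^3$ from which all nonnegative analytic functions have nonnegative analytic extensions. The quadratic cone is one of them [6], so analytic problems in $\mathbb R^3$ have analytic multipliers near a nondegenerate saddle.

Our three main theorems hold for both $(P_e)$ and $(P_i)$. The first is a nonlinear S-lemma valid in every dimension.

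**Theorem 1.1.** *Assume (B1) and (B2).*

1. *If $f$ is $C^2$ near each point of $S$, there is a bounded, uniformly continuous multiplier function.*
2. *If $f\in\mathcal H^{2+\alpha}$ near each point of $S$, where $0<\alpha\le2$, there is a bounded multiplier function that is Hölder continuous with exponent $\alpha/2$. For $f\in C^{3,1}$ it is Lipschitz.*
3. *If in addition $\dim X<\infty$ and $\alpha\le1$, the exponent can be raised to $2\alpha/3$.*

The second theorem shows where this improvement ends.

**Theorem 1.2.** *In each of the following cases there are a nondegenerate indefinite quadratic form $g$ on $X$ and a finite objective $f$ such that (B1) and (B2) hold, $0$ is the only solution, and the stated property holds.*

1. *Let $\dim X\ge4$. Then $f$ is a polynomial of degree six, and no multiplier function is differentiable at $0$. Moreover, no $C^3$ function that agrees with $f$ on $A$ near $0$ has a local minimum at $0$.*
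2. *Let $\dim X=\infty$ and $0<\alpha\le2$. Then $f\in\mathcal H^{2+\alpha}$ near $0$, and no multiplier function satisfies $\mu(x)-\mu(0)=o(\|x\|^{\alpha/2})$.*
3. *Let $\dim X\ge3$ and $0<\alpha\le1$. Then $f\in\mathcal H^{2+\alpha}$ near $0$, and no multiplier function satisfies $\mu(x)-\mu(0)=o(\|x\|^{2\alpha/3})$. For $\alpha=1$ we even have $f\in\mathcal H^{10/3}$ near $0$.*

The third shows that the hypotheses of [16] do not give continuity.

**Theorem 1.3.** *Let $g$ be $C^\infty$ near $0$, with $g(0)=0$, $g'(0)=0$ and $g''(0)$ indefinite. There is an objective $f$ for which $0$ is the only solution and a bounded multiplier function exists, but no multiplier function is continuous at $0$. It can be chosen*

1. *of class $C^{1,1}$ near $0$, in all cases;*
2. *of class $C^2$ near $0$, if $g''(0)$ has a nontrivial kernel;*
3. *polynomial, if $X=\mathbb R^4$ and $g(x)=x_1x_2$.*

Combining Theorems 1.1 and 1.2 gives the optimal exponents.

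**Corollary 1.4.** *Consider all problems on $X$ that satisfy (B1) and (B2) and have $f\in\mathcal H^{2+\alpha}$ near each point of $S$. The largest Hölder exponent that can be guaranteed for a multiplier function is as follows.*

| Space | Range of $\alpha$ | Exponent |
|---|---|---|
| $\dim X=\infty$ | $0<\alpha\le2$ | $\alpha/2$ |
| $3\le\dim X<\infty$ | $0<\alpha\le1$ | $2\alpha/3$ |
| $3\le\dim X<\infty$ | $1\le\alpha\le4/3$ | $2/3$ |

We do not determine the optimal exponent in the plane, or in finite dimensions for $4/3<\alpha<2$.

Theorem 1.1 has two further consequences for $(P_e)$. For every $\lambda>0$, the minimizers of $f+\mu g+\lambda g^2$ are exactly the solutions, and this function is differentiable at each of them. Also, at a solution with $g'(x)\ne0$, the number $\mu(x)$ is the ordinary Lagrange multiplier. For $f\in C^{3,1}$ these multipliers therefore satisfy a uniform Lipschitz condition, even when the solutions accumulate at a saddle.

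Sections 2 and 3 contain the proof of Theorem 1.1. The examples are constructed in Section 4.

## 2. Proof of Theorem 1.1

Call a pair $x,y$ *opposite* if $g(x)g(y)<0$. For $g(x)\ne0$ and for opposite pairs, respectively, put

$$R(x)=f(x)/|g(x)|,\qquad D(x,y)=-R(x)-R(y).$$

McShane's extension formula [9] reduces the theorem to an upper bound for $D$.

**Lemma 2.1.** *Let $\Omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\Omega(0)=0$. Suppose that $R\ge-\Lambda$, where $\Lambda>0$, and that $D(x,y)\le\Omega(\|x-y\|)$ for all opposite pairs. Then there is a multiplier function with $|\mu|\le\Lambda$ and modulus of continuity $\Omega$.*

*Proof.* Let $m=-\Lambda$ for $(P_e)$ and $m=0$ for $(P_i)$. Define

$$\mu(z)=\max\Big\{m,\ \sup_{g(x)>0}\big[-R(x)-\Omega(\|x-z\|)\big]\Big\}.$$

Then $m\le\mu\le\Lambda$, and $\mu$ has modulus $\Omega$ because $\Omega$ is subadditive. If $g(z)>0$, then $\mu(z)\ge-R(z)$. If $g(z)<0$, then $R(z)\ge m$, and the bound on $D$ gives $\mu(z)\le R(z)$. If $g(z)=0$, then $f(z)\ge0$. Thus (1.1) holds. □

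The next local estimate is proved in Section 3.

**Proposition 2.2.** *Let $g(x)=Q(x)=\langle Jx,x\rangle$, where $J$ is self-adjoint, $J^2=I$ and $J\ne\pm I$. Let $f$ be $C^2$ near $0$, with $f(0)=0$ and $f\ge0$ on the cone $\{Q=0\}$ near $0$. Then $R$ is bounded below near $0$, and the following hold for opposite pairs near $0$.*

1. *$\limsup D(x,y)\le0$ as $x,y\to0$.*
2. *If $f\in\mathcal H^{2+\alpha}$, $0<\alpha\le2$, then $D(x,y)\le C\|x-y\|^{\alpha/2}$.*
3. *If in addition $\dim X<\infty$ and $\alpha\le1$, then $D(x,y)\le C\|x-y\|^{2\alpha/3}$.*

*Proof of Theorem 1.1.* We first check that the conclusions of Proposition 2.2 hold near every $\bar x\in S$. If $g'(\bar x)=0$, the Morse–Palais lemma [10] provides a local $C^\infty$ diffeomorphism that turns $g$ into such a form $Q$. It preserves the smoothness classes and is locally bi-Lipschitz.

If $g'(\bar x)\ne0$, choose local coordinates $(v,t)$ with $g=t$. Then $f(v,t)=f(v,0)+t\,k(v,t)$, where $f(v,0)\ge0$ and $k$ is Lipschitz. Hence $R\ge k\operatorname{sign}t$ and $D(x,y)\le|k(x)-k(y)|$.

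Suppose now that $R(x_k)\to-\infty$. Then eventually $f(x_k)<0$, and $g(x_k)\to0$ because $f$ is bounded below. By (B1) and lower semicontinuity, a subsequence converges to a point of $S$. This contradicts the local bound. So $R\ge-\Lambda$ and $D\le2\Lambda$ for some $\Lambda>0$.

Next consider opposite pairs with $D(x_k,y_k)>0$ and $\|x_k-y_k\|\to0$. We may assume $f(x_k)<0$. Both sequences are then bounded, and (B1) gives

$$|g(x_k)|\le|g(x_k)-g(y_k)|\to0.$$

Along a subsequence, both therefore converge to a point of $S$, where the local estimates apply.

In case 1 it follows that the bounded function

$$t\mapsto\sup\big(\{0\}\cup\{D(x,y):\|x-y\|\le t\}\big)$$

tends to zero with $t$. We take its least concave majorant as $\Omega$. In cases 2 and 3 it follows that $D(x,y)\|x-y\|^{-\beta}$ is bounded above, where $\beta$ is the asserted exponent. We take $\Omega(t)=Ct^\beta$. Lemma 2.1 completes the proof. □

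## 3. Proof of Proposition 2.2

The letters $C,c$ denote positive constants that may change from line to line. They do not depend on the points considered or on the scale $r$ introduced in Step 3.

**Step 1. Normalization.** The cone is a union of lines and spans $X$. Hence $f'(0)=0$, and $q(x)=\frac12\langle f''(0)x,x\rangle$ is nonnegative on the cone.

We recall the rotation proof of the S-lemma (compare [12]). Let $Q(x)=1$ and $Q(y)=-1$, and put $x_t=x\cos t+y\sin t$, $y_t=-x\sin t+y\cos t$. The sums $Q(x_t)+Q(y_t)$ and $q(x_t)+q(y_t)$ do not depend on $t$. For some $t$ we have $Q(x_t)=0$, and then $Q(y_t)=0$. Thus $q(x)+q(y)\ge0$. Consequently $\mu_0=\sup_{Q>0}(-q/Q)$ is finite and $q+\mu_0Q\ge0$.

Replacing $f$ by $f+\mu_0Q$ leaves $D$ unchanged and changes $R$ by $\pm\mu_0$. So we assume $q\ge0$. In particular, $\sqrt q$ is a continuous seminorm.

We shall also use the estimate

$$d(x,\{Q=0\})\le|Q(x)|/\|x\|.\tag{3.1}$$

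To obtain it, split $x$ along the two eigenspaces of $J$ and shrink the longer component to the length of the shorter one. This does not increase the norm.

**Step 2. Moving away from the cone.** For small $x$ with $Q(x)\ne0$, put $x^t=x+t\,(\operatorname{sign}Q(x))Jx$. We claim that, for $0\le t\le1$, the number $Q(x^t)$ has the sign of $Q(x)$ and

$$\|x^t-x\|=t\|x\|,\qquad|Q(x^t)|\ge2t\|x\|^2,\qquad R(x^t)\le R(x)+Ct.\tag{3.2}$$

By symmetry, let $\delta=Q(x)/\|x\|^2\in(0,1]$. Then $Q(x^t)/\|x\|^2=\delta+2t+\delta t^2$, so only the last inequality needs proof. This polynomial has a root $t_0\in[-1,0)$ and equals $(t-t_0)(2+\delta(t+t_0))$.

Since $f'(0)=0$, the function $h(t)=f(x^t)/\|x\|^2$ has uniformly bounded first and second derivatives on $[-1,1]$. Write $h(t)=h(t_0)+(t-t_0)k(t)$. Here $h(t_0)\ge0$, and $k$ is uniformly bounded and Lipschitz. Then

$$R(x^t)=\frac{h(t_0)}{\delta+2t+\delta t^2}+\frac{k(t)}{2+\delta(t+t_0)}.$$

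On $[0,1]$ the first term is nonincreasing. The second is uniformly Lipschitz, since its denominator is at least one. This proves (3.2).

As $q\ge0$, we have $f(x)\ge-o(\|x\|^2)$. For fixed $t>0$, (3.2) gives $R(x)\ge-o(1)/t-Ct$. Hence $\liminf_{x\to0}R(x)\ge0$. This proves the lower bound for $R$ and assertion 1.

**Step 3. Rescaling and the cubic term.** From now on $f\in\mathcal H^{2+\alpha}$. For small $r>0$ put

$$F(x)=r^{-2}f(rx),\qquad\omega=r^{\alpha/2},\qquad\gamma=\min\{\alpha,1\}.$$

Henceforth $R$ and $D$ refer to $F$. Their values at $x,y$ are the former values at $rx,ry$, so (3.2) remains true. By the choice of $r$, it suffices to consider *normalized* opposite pairs, those with $\max\{\|x\|,\|y\|\}=1$. All points below lie in a ball whose radius is independent of $r$, and all estimates are meant on that ball.

Write $F=q+rp+\phi$, where $p$ is the cubic Taylor term of $f$ if $\alpha>1$, and $p=0$ otherwise. Then

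$$|\phi|+\|\phi'\|+\|\phi''\|\le C\omega^2,\qquad\|\phi''(x)-\phi''(y)\|\le C\omega^2\|x-y\|^\gamma.\tag{3.3}$$

As in the work of Fefferman and Phong [4], nonnegativity controls the cubic term. We claim that

$$r|p(x)|\le C\omega\big(\sqrt{q(x)}+|Q(x)|+\omega\big).\tag{3.4}$$

Let $\alpha>1$. By homogeneity it is enough to treat unit vectors. By (3.1) and the Lipschitz continuity of $p$ and $\sqrt q$ on the unit ball, it is then enough to treat $x$ with $Q(x)=0$ and $\|x\|\le1$. For such $x$, the inequalities $f(\pm tx)\ge0$ give

$$|p(x)|\le q(x)/t+Ct^{\alpha-1}$$

for small $t>0$, and hence for all $t>0$ after enlarging $C$. Put $s=\sqrt{q(x)}+\omega$ and $t=rs/\omega$. Since $s\ge\omega$ and $\alpha\le2$, we get

$$r|p(x)|\le\omega s+C\omega^2(s/\omega)^{\alpha-1}\le C\omega s.$$

This proves (3.4). It follows from (3.3) and (3.4) that

$$F\ge q/2-C\omega|Q|-C\omega^2.\tag{3.5}$$

For a unit vector $x$ off the cone, apply (3.5) at $x^\omega$, where $|Q|\ge2\omega$. By (3.2), $R(x)\ge-C\omega$. As $r$ is arbitrary, this says that $f(x)\ge-C\|x\|^{\alpha/2}|Q(x)|$ near $0$. Hence on the whole ball

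$$R\ge-C\omega.\tag{3.6}$$

Finally, suppose that a normalized pair satisfies $\|x-y\|\le\ell\le1/12$, and let $0<\varepsilon\le\ell$. By (3.2), replacing $x,y$ by $x^\varepsilon,y^\varepsilon$ lowers $D$ by at most $C\varepsilon$. The new pair, again denoted $x,y$, is opposite and satisfies

$$\begin{gathered}|Q(x)|,|Q(y)|\ge\varepsilon,\qquad x=z-ae,\qquad y=z+be,\\ Q(z)=0,\quad\tfrac12\le\|z\|\le2,\quad\|e\|=1,\quad a,b>0,\quad a+b\le3\ell.\end{gathered}\tag{3.7}$$

**Step 4. Assertion 2.** Since $\gamma\ge\alpha/2$, it suffices to prove for normalized pairs that

$$D(x,y)\le C\omega\|x-y\|^\gamma.\tag{3.8}$$

Put $\ell=\|x-y\|$. If $\ell>1/12$, use (3.6). Otherwise pass to the pair (3.7) with $\varepsilon=\omega\ell$. We may assume $Q(x)<0<Q(y)$ and $D=D(x,y)>0$. Then (3.6) gives $|R(x)|,|R(y)|\le C\omega$. Put

$$h(t)=F(z+te),\qquad P(t)=Q(z+te)=\theta t+\kappa t^2,\qquad m=\sqrt{q(e)}.$$

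The affine function $\theta+\kappa t$ is positive at $-a$ and at $b$, hence on $[-a,b]$. In particular $\theta>0$. Let $\sigma=\theta+|\kappa|$. From $\omega\ell\le P(b)\le3\sigma\ell$ we obtain $\omega\le3\sigma$.

Since $|P|\le\sigma$ on $[-1,1]$, inequality (3.5) gives $q(x),q(y)\le C\sigma^2$. By convexity, $q(z)\le C\sigma^2$. So (3.4) bounds the cubic polynomial $t\mapsto rp(z+te)$ by $C\omega(m+\sigma)$ on $[-1,1]$. Its coefficients obey a bound of the same form. Together with (3.3), this gives on $[-2,2]$

$$h''\ge2m^2-C\omega(m+\sigma),\qquad|h''(t)-h''(t')|\le C\omega(m+\sigma)|t-t'|^\gamma.\tag{3.9}$$

The function $L=h+R(x)P$ satisfies $L(-a)=0$, $L(0)\ge0$ and $L(b)=-DP(b)$. Its second divided difference at $-a,0,b$ is thus at most $-DP(b)/(b(a+b))$. It is also a value of $L''/2$. By (3.9) and $|R(x)\kappa|\le C\omega\sigma$,

$$m^2+\frac{D(\theta+\kappa b)}{a+b}\le C\omega(m+\sigma).$$

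As $\omega\le3\sigma$, we conclude that

$$m\le C\sigma,\qquad D(\theta+\kappa b)\le C\omega\sigma\ell.\tag{3.10}$$

If $|\kappa|\le\theta/2$, then $\theta+\kappa b\ge\sigma/3$, and $D\le C\omega\ell$ follows.

If $|\kappa|>\theta/2$, then $|\kappa|\ge\sigma/3$. The second root $t_1=-\theta/\kappa$ of $P$ lies in $(-2,2)\setminus[-a,b]$, and $h(t_1)\ge0$. In terms of the second divided difference $h[0,t_1,t]$,

$$\frac{h(t)}{P(t)}=\frac{h(0)}{\theta t}+\frac{h(t_1)}{\theta(t_1-t)}+\frac{h[0,t_1,t]}{\kappa}.$$

Now $D=(h/P)(-a)-(h/P)(b)$. Each of the first two terms on the right is no larger at $-a$ than at $b$. For the third term use

$$h[0,t_1,t]=\iint_{u,v\ge0,\ u+v\le1}h''(ut_1+vt)\,du\,dv.$$

By (3.9) and (3.10), $D\le C\omega\sigma\ell^\gamma/|\kappa|\le C\omega\ell^\gamma$. This proves (3.8).

**Step 5. Estimates at one point in finite dimensions.** Let $\dim X<\infty$ and $\alpha\le1$, so that $F=q+\phi$. Put $\eta=r^\alpha=\omega^2$ and $\tau=\eta^{2/3}$. We shall prove for normalized pairs that

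$$D(x,y)\le C\big(\eta+\tau\|x-y\|^{2/3}\big).\tag{3.11}$$

This implies assertion 3. Indeed, with $d=\|x-y\|\le2$, inequalities (3.8) and (3.11) give

$$D\le C\tau d^{2/3}+C\min\{\eta,\eta^{1/2}d^\alpha\}\le C\tau d^{2/3}+C\eta^{1/3}(\eta^{1/2}d^\alpha)^{2/3}\le C(rd)^{2\alpha/3}.$$

Let $K$ be the subspace $\{q=0\}$. For a fixed $v\in K$ with $Q(v)\ne0$ we have

$$R(x)\ge-C\eta\quad\text{whenever }Q(x)Q(v)<0.\tag{3.12}$$

Indeed, the line $x+tv$ meets the cone at bounded parameters $t_-<0<t_+$, with $|t_-t_+|=|Q(x)/Q(v)|$. Since $q$ is constant on this line, the second derivative of $F$ along it is $O(\eta)$. Linear interpolation gives $F(x)\ge-C\eta|t_-t_+|$.

If $Q$ takes both signs on $K$, then (3.12) proves (3.11). Otherwise we may assume $Q\ge0$ on $K$, changing the sign of $Q$ if necessary. Then $Y=\{v\in K:Q(v)=0\}$ is a subspace, and $\langle Jv,w\rangle=0$ for $v\in Y$, $w\in K$. Put $U=K^\perp$ and $W=K\cap Y^\perp$, and write $x=x_U+x_W+x_Y$. Finite dimensionality gives

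$$q(x)\ge c\|x_U\|^2,\qquad Q(x)\ge c\|x_W\|^2-C\|x_U\|\,\|x\|.\tag{3.13}$$

Since $\phi(x_Y)=F(x_Y)\ge0$, it follows that

$$F(x)\ge c\|x_U\|^2-C\eta(\|x_U\|+\|x_W\|)\ge c\|x_U\|^2-C\eta\big(\|x_U\|^{1/2}+|Q(x)|^{1/2}\big).$$

By Young's inequality,

$$F(x)\ge c\|x_U\|^2-C\tau|Q(x)|-C\tau^2.\tag{3.14}$$

The argument that led from (3.5) to (3.6) now gives

$$R\ge-C\tau.\tag{3.15}$$

**Step 6. Proof of (3.11).** Put $\ell=\max\{\|x-y\|,\eta^{1/2}\}$ and $\varepsilon=\tau\ell^{2/3}$. Then $\eta\le\varepsilon\le\ell$, and we must show that $D\le C\varepsilon$. Let $\ell_*\le1/12$ be a positive constant, to be fixed below. If $\ell>\ell_*$, use (3.15). Otherwise pass to the pair (3.7), labelled so that $R(x)\le R(y)$.

Put $\nu=-R(x)\ge D/2$. We may assume that $D>0$ and $\nu>C_1\varepsilon$, where $C_1\ge1$ is a large constant. If $W\ne\{0\}$, then (3.12) forces $Q(x)>0$. If $W=\{0\}$, then Step 5 applies equally to $-Q$, so we may again assume $Q(x)>0$. Thus $\varepsilon\le\nu\le C\tau$ and $R(y)<\nu$. The function $L=F+\nu Q$ satisfies

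$$L(x)=0,\qquad L(y)=-D|Q(y)|,\qquad L\ge-C\tau|Q|.\tag{3.16}$$

We compare $e$ with a direction tangent to the cone at $z$. Put

$$s=\langle Jz,e_Y\rangle/\|z\|^2,\qquad\tilde e=e_Y-sJz.$$

Since $\langle Jz,e_Y\rangle=\langle Jz_U,e_Y\rangle$, we have $|s|\le C\|z_U\|$. Moreover,

$$\langle Jz,\tilde e\rangle=0,\qquad Q(\tilde e)=-2s\langle z,e_Y\rangle,\qquad q(\tilde e)\le Cs^2.$$

In particular $Q(z+t\tilde e)=t^2Q(\tilde e)$, so $L(z+t\tilde e)\ge-C\tau|s|t^2$ for $|t|\le1$. With $\lambda=\langle L'(z),e-\tilde e\rangle$, estimate (3.3) gives

$$L(z+te)-L(z+t\tilde e)\ge\lambda t+t^2\big[(q+\nu Q)(e)-(q+\nu Q)(\tilde e)-C\eta\|e-\tilde e\|\big].$$

Use (3.13) and $\|e-\tilde e\|\le\|e_U\|+\|e_W\|+2|s|$. We obtain $L(z+te)\ge\lambda t+Gt^2$, where

$$\begin{aligned}G&=c\|e_U\|^2+c\nu\|e_W\|^2-C\big(\tau\|e_U\|+\eta\|e_W\|+s^2+\tau|s|\big)\\&\ge c\|e_U\|^2-C\big(\tau^2+\eta^2/\varepsilon+\|z_U\|^2\big).\end{aligned}$$

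By (3.14) and $R(y)\le C\tau$,

$$\|z_U\|^2\le2\|y_U\|^2+2b^2\|e_U\|^2\le C\tau|Q(y)|+C\tau^2+18\ell_*^2\|e_U\|^2.$$

The constants in these two displays do not depend on $\ell_*$. Fix $\ell_*$ so small that the last term is absorbed. Then $G\ge-C(\tau^2+\eta^2/\varepsilon+\tau|Q(y)|)$.

Taking $t=-a$ and $t=b$ gives $L(x)/a+L(y)/b\ge(a+b)G$. By (3.16) and (3.7),

$$D\le C\ell^2\big(\tau^2/\varepsilon+\eta^2/\varepsilon^2+\tau\big)\le C\varepsilon,$$

because $\tau\ell\le\varepsilon$ and $\eta^2\ell^2=\varepsilon^3$. This proves (3.11) and the proposition. □

## 4. Proofs of Theorems 1.2 and 1.3

Write $\rho=\|x\|$. Every example will satisfy $f(0)=0$ and, for some $\Lambda,c>0$,

$$f+\Lambda|g|\ge c\min\{\rho^6,1\}.\tag{4.1}$$

Moreover, either $g$ is quadratic and $f/\rho^2\to\infty$ as $\rho\to\infty$, or $f=\infty$ outside a small closed ball. So (4.1) needs checking only on bounded sets.

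Inequality (4.1) shows that $0$ is the only solution of $(P_e)$, that a bounded multiplier function exists, and that the sequences in (B1) converge to $0$. Replacing $f$ by $f-\Lambda g$ gives an example for $(P_i)$: a multiplier function $\mu$ for the new problem yields the multiplier function $\mu-\Lambda$ for the old one. We therefore consider only $(P_e)$.

We use three elementary observations.

(a) An example on $\mathbb R^n$ extends to $\mathbb R^n\times Z$, for any Hilbert space $Z$, through $f+\Lambda\|z\|^2+\|z\|^6$ and $g+\|z\|^2$. Inequality (4.1) persists, and multiplier functions restrict to $\mathbb R^n$.

(b) Suppose $\varphi(0)=0$, $\varphi$ is smooth off the origin, and $\|\varphi^{(j)}(x)\|\le C_j\|x\|^{s-j}$ for all $j\ge0$. Then $\varphi\in\mathcal H^s$ near $0$.

(c) If a multiplier function is continuous at $0$, then for every $x$

$$\lim_{t\downarrow0}t^{-2}f(tx)+\mu(0)\lim_{t\downarrow0}t^{-2}g(tx)\ge0,$$

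provided these limits exist and are finite.

*Proof of Theorem 1.2, assertion 1.* On $\mathbb R^4$, with $x=(u,v,w_1,w_2)$, let

$$g=uv+w_1^2+w_2^2,\qquad f=u^2+v(w_1^2-w_2^2)+v^4/4+\rho^6.$$

Inequality (4.1) follows from the identity

$$f+|v|g=(u+v|v|/2)^2+(|v|+v)w_1^2+(|v|-v)w_2^2+\rho^6.\tag{4.2}$$

For small $v\ne0$ and $\delta=\pm1$, take $u=-v|v|/2+\delta v^3$ and

$$(w_1,w_2)=\begin{cases}(0,\sqrt{|v|^3/2}),&v>0,\\(\sqrt{|v|^3/2},0),&v<0.\end{cases}$$

At this point $g=\delta v^4$, and the right side of (4.2) is $O(v^6)$. So every function $\mu$ satisfying (1.1) near $0$ has

$$\delta(\mu(x)-|v|)\ge-Cv^2.$$

For both signs $\delta$ we have $x=(0,v,0,0)+O(|v|^{3/2})$. If $\mu$ were differentiable at $0$, it would follow that $\mu(0)+v\,\partial_v\mu(0)=|v|+o(v)$, which is impossible.

Now suppose that $\Phi\in C^3$ agrees with $f$ on $A$ near $0$ and has a local minimum at $0$. The third order Taylor polynomial of $\Phi-f$ vanishes on every line of the cone $A$. Since $g$ is irreducible and changes sign, this polynomial equals $lg$ with $l$ affine. The remainder $\psi=\Phi-f-lg$ vanishes on $A$ near $0$, and $\psi'=o(\rho^2)$. After a linear change of variables, (3.1) gives $d(x,A)\le C|g(x)|/\rho$. Hence $|\psi|\le o(\rho)|g|$.

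Put $\mu=l+\psi/g$ off $A$ and $\mu=l$ on $A$. Then $\mu$ is differentiable at $0$, and $f+\mu g=\Phi\ge0$ near $0$. This is a contradiction. Observation (a) covers higher dimensions.

*Assertion 2.* Identify $X$ with $H\times H$ and choose an orthonormal sequence $e_k$ in $H$. Put

$$r_k=8^{-k},\qquad\varepsilon_k=r_k^{\alpha/2},\qquad Tv=\sum_{k\ge1}\varepsilon_k\langle v,e_k\rangle e_k.$$

Let $\chi:H\to[0,1]$ be a smooth function of $\|v\|^2$, with $\chi(0)=1$ and $\chi(v)=0$ for $\|v\|\ge1/2$. Define

$$h(v)=\frac1{36}\sum_{k\ge1}r_k^{2+\alpha}\chi(v/r_k-e_k),$$

$$g(u,v)=2\langle u,v\rangle,\qquad f(u,v)=\|u-Tv\|^2-h(v)+\rho^6.$$

The $k$th summand is supported where $r_k/2\le\langle v,e_k\rangle\le\|v\|\le3r_k/2$. These supports are disjoint, and (b) gives $h\in\mathcal H^{2+\alpha}$.

Let $m=\langle Tv,v\rangle/\|v\|^2\in[0,1]$, with $m=0$ for $v=0$. On the $k$th support, $m^2\|v\|^2\ge\varepsilon_k^2r_k^2/36\ge h(v)$. Therefore

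$$f+mg=\|u-Tv+mv\|^2+m^2\|v\|^2-h(v)+\rho^6\ge\rho^6,$$

which gives (4.1).

Let $\mu$ be a multiplier function continuous at $0$. Applying (c) at $(-\varepsilon_ke_k,e_k)$ gives $\mu(0)\le2\varepsilon_k$ for all $k$, so $\mu(0)\le0$. At $x_k=(\varepsilon_kr_ke_k,r_ke_k)$ we have

$$f(x_k)=-\varepsilon_k^2r_k^2/36+O(r_k^6),\qquad g(x_k)=2\varepsilon_kr_k^2.$$

Hence $\mu(x_k)-\mu(0)\ge\varepsilon_k/100\ge c\|x_k\|^{\alpha/2}$ for large $k$.

*Assertion 3.* On $\mathbb R^3$, with $x=(u,v,w)$, let

$$g=uv+w^2,\qquad f=u^2-4w\rho^{1+\alpha}+4\rho^{2+4\alpha/3}.$$

By (b), $f\in\mathcal H^{2+\alpha}$ near $0$. For $\alpha=1$ the middle term is a polynomial, so $f\in\mathcal H^{10/3}$ near $0$. With $m=2\rho^{2\alpha/3}$,

$$f+mg=(u+mv/2)^2+m(w-\rho^{1+\alpha/3})^2+\rho^{4\alpha/3}(2\rho^2-v^2)\ge\rho^{2+4\alpha/3}.$$

This gives (4.1). If a multiplier function is continuous at $0$, then (c) gives $u^2+\mu(0)(uv+w^2)\ge0$ everywhere, so $\mu(0)=0$. At $x=(0,v,2v^{1+\alpha/3})$, as $v\downarrow0$,

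$$f=(-4+o(1))v^{2+4\alpha/3},\qquad g=4v^{2+2\alpha/3}.$$

Thus $\mu(x)\ge(1-o(1))\|x\|^{2\alpha/3}$. Observation (a) covers higher dimensions. □

*Proof of Theorem 1.3.* Put $Q(x)=\frac12\langle g''(0)x,x\rangle$. Choose a plane with coordinates $u,v$ on which $Q=uv$. Its $Q$-orthogonal complement is a closed complementary subspace containing $\ker g''(0)$. Passing to an equivalent Hilbert norm, we may assume that this splitting is orthogonal and that $u,v$ are orthonormal coordinates. In cases 1 and 2 we define $f$ on a small closed ball and put $f=\infty$ outside it.

*Case 1.* Choose $C_0$ with $|g-Q|\le C_0\rho^3$ near $0$, and let

$$f=-uQ/\rho+(C_0+1)\rho^3,\qquad f(0)=0.$$

Then $f+|g|\ge\rho^3$, and $f\in C^{1,1}$ near $0$ by (b). For a multiplier function continuous at $0$, (c) gives $(\mu(0)-u/\rho)Q\ge0$ at all $x\ne0$. In the chosen plane, take $u=\pm1$ and let $v\to0$ from both sides. This forces both $\mu(0)=1$ and $\mu(0)=-1$.

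*Cases 2 and 3.* For functions $a\ge|b|$, put

$$f_0=u^2+v^2-2au-2bv+a^2.$$

Let $m=b/a$, with $m=0$ where $a=0$. Then

$$f_0+2muv=(u-a+mv)^2+(1-m^2)v^2,$$

so $f_0\ge-2|uv|$.

In case 2, split off a line of the kernel, with coordinate $t$, and write $x=(u,v,t,z)$. For some $C_0$ we have $|g-uv|\le C_0(\|z\|^2+\rho^3)$ near $0$. Take

$$a=\rho^{5/4},\qquad b=t\rho^{1/4},\qquad f=f_0+2C_0\|z\|^2+(2C_0+1)\rho^3.$$

Then $f+2|g|\ge\rho^3$, and $f\in\mathcal H^{9/4}\subset C^2$ near $0$. For fixed $\xi\in\mathbb R$, consider the two curves given by $z=0$, $u=|t|^{5/4}$, $v=\xi u$, with $t\downarrow0$ or $t\uparrow0$.

In case 3, write $x=(u,v,t_1,t_2)$ and take

$$a=t_1^2+t_2^2,\qquad b=t_1^2-t_2^2,\qquad f=f_0+\rho^6.$$

Then $f+2|g|\ge\rho^6$. Consider the two curves given by $u=a$, $v=\xi u$, with $(t_1,t_2)\to0$ along the first or the second axis.

In both cases, along the first and second curve respectively,

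$$a/u\to1,\qquad b/u\to\pm1,\qquad f/u^2\to\xi^2\mp2\xi,\qquad g/u^2\to\xi.$$

A multiplier function continuous at $0$ would therefore satisfy $\xi^2+(\mu(0)\mp2)\xi\ge0$ for all real $\xi$ and both signs. This requires both $\mu(0)=2$ and $\mu(0)=-2$, a contradiction. □
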